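# Dimension-Free Bounds on the Gap Between Mean-Square and Almost Sure Stability Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear time invariant system in feedback with white stochastic gains is mean-square stable exactly when its loop gain operator has spectral radius $\rho<1$. Sample paths can stay stable well beyond this threshold. We give two input-output conditions, on a suitably normalized system, under which they do not. The gains are generated by i.i.d. variables with eight moments and a density of bounded variation, and have summable, well-conditioned correlations. First, if the $H^\infty$ norm is bounded and a fixed fraction of the loop gain is carried by impulse response coefficients of size at most $\eta$, then for small $\eta$ sample paths grow exponentially already at $\rho=1+O(\eta^c)$. Second, if an $H^4$-type norm times the sum of squared variances at $\rho=1-\varepsilon$ is below a constant, then sample paths have infinite energy at $\rho=1+\varepsilon$. No constant depends on the number of gains or on the system order, and both may be infinite. The case $\varepsilon=0$ yields lattice systems and long-memory systems whose two margins are exactly equal. Lower bounds show that the second condition has the right order for a class of finite impulse response systems, and the right critical exponent for power-law memory.

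## I. Introduction

Systems with multiplicative noise are usually analyzed through second moments, although an experiment shows a single sample path. This paper asks when the second-moment calculation predicts the point at which that path becomes unstable.

The setting is the loop
$$v_t=d_t+\sqrt\rho\,\sum_{u<t}M_{t-u}D_uv_u,\qquad D_t=\operatorname{Diag}\gamma(t). \tag{1}$$
Here $M$ is a strictly causal Linear Time Invariant (LTI) system, and the gain vectors $\gamma(t)$ are i.i.d. with mean zero and correlation matrix $\Gamma$. Bamieh and Filo [1], extending earlier conditions [2], [3], showed that Mean-Square Stability (MSS) is decided by the spectral radius of the loop gain operator $X\mapsto\Gamma\circ\sum_tM_tXM_t^T$. We scale $M$ so that this radius is one. Then (1) is MSS if and only if $\rho<1$. Let $\rho_{as}\ge1$ be the value at which almost sure stability is first lost.

The distinction between the two notions is old [4]. Smith and Bamieh [5] describe it in detail for the scalar loop, and argue that MSS is often too strong a requirement. For $v_{t+1}=\sqrt\rho\,\gamma(t)v_t$ with Gaussian gains, $\rho_{as}\approx3.56$. Beyond the scalar case, almost sure stability is governed by a Lyapunov exponent, which is in general intractable [6]. That exponent is known to be close to the mean-square rate for products of large matrices with i.i.d. entries [7], [8], but those results concern specific ensembles.

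The closest general results are in the theory of disordered polymers, where all weights are positive. Second-moment bounds on a martingale identify typical and mean growth for directed polymers [9]. For pinning models, the shift of the critical point is controlled by the overlap of two independent renewal processes [10], [11], [12]. This is known as the Harris criterion. Very heavy-tailed renewal laws remove the shift altogether [13]. Weights with random phases have been treated on trees [14], where distinct paths never merge.

Two features of (1) prevent a direct use of this theory. Signals have signs, so paths through the loop interfere, and discarding some of them gives no lower bound. In addition, an input-output result should not rely on a lattice or a finite state space.

We prove two upper bounds on $\rho_{as}$, under the assumptions on the gains in Section II-A. For independent gains, the normalization means that each column of $M$ has unit $H^2$ norm, and the bounds read as follows.

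1. Suppose $\|M\|_\infty\le B$, and each column has at least a fraction $\delta$ of its energy in coefficients of modulus at most $\eta$. Then for small $\eta$,
$$1\le\rho_{as}\le1+C\eta^c,$$
where $C,c$ depend only on $B$, $\delta$ and the gain distribution. The other coefficients need not be small.

2. Suppose $0\le\varepsilon\le1/2$, and at $\rho=1-\varepsilon$ every unit impulse response satisfies
$$\beta\sum_{t\ge1}\sum_i\big(\mathbb E\,v_i(t)^2\big)^2\le c.$$
Then $\rho_{as}\le1+\varepsilon$. Here $c$ depends only on the gain distribution. The number $\beta$ is at most $\|M\|_\infty^2$, and equals $\|M\|_{H^4}^4$ for a single gain.

Apart from $\beta$, the second test uses only the covariance feedback system of [1]. MSS asks that the variances be summable. The new test asks that their squares have a small sum, which can still hold at $\rho=1$.

The overlap sum and the use of a critical martingale are borrowed from [9]–[12]. The use of moments just above the first goes back to [15]. The new steps are a restart argument for the energy stored in the system, which replaces positivity, and a fluctuation bound that accounts for interference.

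Section II gives the definitions and the fluctuation bound. Section III proves the two theorems. Section IV applies them to special structures, and Section V gives lower bounds on $\rho_{as}$. Section VI discusses what remains open.

## II. Preliminaries and Basic Results

### Notation Summary

Signals are real and defined for $t\ge0$. The gains are indexed by a finite or countable set. A *site* $x=(t,i)$ is a time together with an index, so a signal is an array $(v_x)$. We write $|v_t|$ for the $\ell^2$ norm at one time, $\|v\|$ for the $\ell^2$ norm over all sites, and $\|\cdot\|_F$ for the Frobenius norm. The Hadamard product is $\circ$, and matrix inequalities are in the semidefinite order.

The symbols $\mathbb E_t$ and $\mathbb P_t$ denote conditioning on the gains before time $t$. An array $f$ is *predictable* if each $f_t$ is a function of those gains. For such arrays put
$$[f]_p=\Big(\mathbb E\sum_y|f_y|^p\Big)^{1/p}.$$
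These are the $L^p$ norms of a single measure space, so the Riesz–Thorin theorem applies to them.

### A. Stochastic Gains and Normalization

The following assumptions hold throughout.

- **(A1)** $\gamma(t)=\Gamma^{1/2}g(t)$. The $g_i(t)$ are i.i.d., with mean zero, variance one, finite eighth moment, and a density of bounded variation.
- **(A2)** $\Gamma$ has unit diagonal, $\Gamma\ge I/\chi$, and $\sum_j|\Gamma_{ij}|\le\chi$ for all $i$.

Gaussian and uniform laws satisfy (A1). Independent gains have $\chi=1$. Unless stated otherwise, constants $C,c,\kappa>0$ depend only on $\chi$ and the law of $g$, and may change from line to line.

For every $Y\ge0$,
$$\chi^{-1}\operatorname{Diag}Y\ \le\ \Gamma\circ Y\ \le\ \chi\operatorname{Diag}Y. \tag{2}$$
The left inequality is the Schur product theorem applied to $\Gamma-I/\chi$. The right one follows from $|Y_{ij}|^2\le Y_{ii}Y_{jj}$ and the row sum bound.

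We use the dual form of the loop gain operator,
$$\mathbb L_M(X)=\Gamma\circ\sum_{t\ge1}M_t^TXM_t .$$

**Definition 1.** $M$ is *normalized* if $\mathbb L_M(P)=P$ for some bounded $P\ge0$ with unit diagonal, and the series $\sum_t|M_te_j|^2$ converge uniformly in $j$.

By (2), $I/\chi\le P\le\chi I$, and each column of $M$ has squared $H^2$ norm at most $\chi$. For independent gains $P=I$. We write $|v_t|_P^2=v_t^TPv_t$ and $\|v\|_P^2=\sum_t|v_t|_P^2$.

For finitely many gains, any nonzero $M\in H^2$ with a strongly connected interconnection graph can be normalized. Indeed, $\mathbb L_M$ has the same spectral radius as the operator of [1], and it has a Perron eigenmatrix $P\ge0$. By (2) and connectivity, the radius and all diagonal entries of $P$ are positive. A scalar factor and a diagonal similarity, which commutes with the gains, then give Definition 1. From now on $M$ is normalized.

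### B. Input-Output Formulation of Almost Sure Stability

A *unit impulse* is an input equal to some $e_j$ at time zero and to zero afterwards. Each trip around the loop multiplies the mean $P$-energy by $\rho$. Hence the response has $\mathbb E\|v\|_P^2=\sum_{k\ge0}\rho^k$, which is finite exactly when $\rho<1$.

**Definition 2.** The loop (1) is *almost surely (a.s.) stable* if $\|v\|<\infty$ a.s. for every unit impulse. It is *a.s. unstable* if $\|v\|=\infty$ a.s. for every unit impulse. The instability is *exponential* if moreover $\limsup_t|v_t|^{1/t}>1$ a.s. The margin $\rho_{as}$ is the infimum of those $\rho$ at which the loop is not a.s. stable.

Exponential growth is obtained by weighting. Fix $1\le\rho\le2$, and put
$$\nu=(\rho-1)/2,\qquad T_t=\sqrt\rho\,\lambda^tM_t .$$
If $\rho=1$, take $\lambda=1$. If $\rho>1$, take $\lambda<1$ so close to one that
$$\mathbb L_T(P)\ge(1+\nu)P. \tag{3}$$
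This is possible by (2), since the diagonal of $\sum_t(1-\lambda^{2t})M_t^TPM_t$ tends to zero uniformly. The weighted signal $\lambda^tv_t$ solves the loop
$$v=\xi+TDv \tag{4}$$
with the same impulse as input. It therefore suffices to prove infinite energy for (4).

Let $m_y$ be the column of the convolution operator $T$ at site $y$. With $M(z)=\sum_tM_tz^t$, define
$$\beta=\sup_{0<\lambda\le1}\ \sup_j\ \frac1{2\pi}\int_0^{2\pi}\big|M(\lambda e^{i\theta})^*M(\lambda e^{i\theta})e_j\big|^2d\theta .$$
Then $\beta\le\chi\|M\|_\infty^2$, and $\beta=\|M\|_{H^4}^4$ for a single gain. By Parseval's identity, $\sum_{y'}\langle m_y,m_{y'}\rangle^2\le4\beta$. The triangle inequality and the Schur test give, for any array $q\ge0$,
$$\Big\|\sum_yq_ym_ym_y^T\Big\|_F\le C\min\big(\|q\|_{\ell^1},\ \sqrt\beta\,\|q\|_{\ell^2}\big). \tag{5}$$
The left side is nondecreasing in $q$.

### C. Fluctuations of Weighted Energies

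The following facts are proved in the Appendix.

**Lemma II.1.**

(a) If $Y=\langle b,g\rangle+\langle g,Hg\rangle-\operatorname{tr}H$ with $H$ symmetric, then
$$c\,(|b|^2+\|H\|_F^2)\le\mathbb EY^2\le(\mathbb EY^4)^{1/2}\le C(|b|^2+\|H\|_F^2).$$

(b) Let $X=\sum_yb_y\gamma_yf_y$, with $b$ deterministic and $f$ predictable. Let $h$ be the sum over time of the conditional variances of its increments. Then $h\le\chi\sum_yb_y^2f_y^2$, and $\mathbb E|X|^p\le C\,\mathbb Eh^{p/2}$ for $2\le p\le4$.

(c) If $X=\|b+Hg\|^2$ with $H$ Hilbert–Schmidt and $\mathbb EX>0$, then $\mathbb P(X\le s\,\mathbb EX)\le Cs^\kappa$ for all $s>0$.

Let $\xi\in\ell^2$ be deterministic. Let $f$ be predictable and supported on finitely many times, with $q_y:=(\mathbb Ef_y^4)^{1/2}$ summable. Put
$$\zeta^t=\sum_{y\text{ at time }t}\gamma_yf_ym_y,\qquad \hat v=\xi+\sum_t\zeta^t=\xi+TDf .$$
For a bounded operator $Q\ge0$ on signals, define
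$$N^Q=\langle\hat v,Q\hat v\rangle-\langle\xi,Q\xi\rangle-\sum_t\mathbb E_t\langle\zeta^t,Q\zeta^t\rangle .$$

**Lemma II.2.** Let $S=\xi\xi^T+\sum_yq_ym_ym_y^T$. If $Q\le\operatorname{Diag}(w)$ for a bounded array $w$, then
$$\mathbb E(N^Q)^2\le C\sum_{z,z'}w_zw_{z'}S_{zz'}^2 .$$

*Proof.* Put $\xi^t=\xi+\sum_{u<t}\zeta^u$. Then $N^Q$ is the sum of the martingale differences
$$2\langle\xi^t,Q\zeta^t\rangle+\langle\zeta^t,Q\zeta^t\rangle-\mathbb E_t\langle\zeta^t,Q\zeta^t\rangle .$$
By Lemma II.1(a) and $\|\Gamma\|\le\chi$, the conditional variance of this difference is at most
$$C\sum_yf_y^2\langle\xi^t,Qm_y\rangle^2+C\sum_{y,y'}f_y^2f_{y'}^2\langle m_y,Qm_{y'}\rangle^2,$$
where the sums run over sites at time $t$. Lemma II.1(b) and Minkowski's inequality give
$$\big(\mathbb E\langle\xi^t,Qm_y\rangle^4\big)^{1/2}\le2\langle\xi,Qm_y\rangle^2+C\sum_{y'}q_{y'}\langle m_{y'},Qm_y\rangle^2 .$$
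Apply Cauchy–Schwarz to each term and sum over $t$. The result is
$$\mathbb E(N^Q)^2\le C\operatorname{tr}(QSQS)=C\|S^{1/2}QS^{1/2}\|_F^2 .$$
The right side is monotone in $Q\ge0$, so $Q$ may be replaced by $\operatorname{Diag}(w)$. ∎

## III. Almost Sure Instability Conditions

We first reduce instability to a moment bound over a limited stretch of the trajectory. That bound is then verified in two ways.

### A. The Stored Energy

Consider (4) with a deterministic input $\xi\in\ell^2$. The *spent* and *stored* energies are
$$A_t=\sum_{u<t}|v_u|_P^2,\qquad \Phi_t=\sum_{u\ge t}|\mathbb E_tv_u|_P^2 .$$
Thus $\Phi_t$ is the energy still to be emitted if the gains were switched off at time $t$. Let $N$ be the martingale with $N_0=0$ and increments $\Phi_{t+1}-\mathbb E_t\Phi_{t+1}$.

At time $t$ the store loses $|v_t|_P^2$, and on average it receives $v_t^T\mathbb L_T(P)v_t$. By (3),
$$\mathbb E_t\Phi_{t+1}\ge\Phi_t+\nu|v_t|_P^2,\qquad\text{so}\qquad\Phi_t\ge\Phi_0+\nu A_t+N_t. \tag{6}$$
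For a bounded stopping time $\tau$, the variable $N_\tau$ is the $N^Q$ of Section II-C, with $f=v1_{t<\tau}$ and $Q$ equal to $P$ at each time.

We also have
$$\Phi_t\to0\quad\text{a.s. on }\{A_\infty<\infty\}. \tag{7}$$
To see this, note that $\mathbb E_tv$ is an $\ell^2$-valued martingale whose increments have conditional variance at most $C|v_t|_P^2$. Stopped just before $A$ exceeds a given level, it is bounded in $L^2$. It therefore converges in norm a.s. on $\{A_\infty<\infty\}$, and there its tail beyond time $t$ tends to zero.

**Lemma III.1.** For every $r>1$ and $C_0\ge1$ there is $L>1$, depending only on $r$, $C_0$ and the law of $g$, with the following property. Suppose that
$$\big(\mathbb E|N_\tau|^r\big)^{1/r}\le C_0 \tag{8}$$
for every input with $\|\xi\|_P=1$ and every bounded stopping time with $\nu A_\tau\le2L$ a.s. Then every nonzero input $\xi\in\ell^2$ to (4) gives $\|v\|=\infty$ a.s.

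The bound $C_0$ need not be small, but it must be fixed before $L$ is chosen.

*Proof.* Let $\Phi_0=1$, and let $\tau$ be the first time at which $N_t\le-1/2$ or $\Phi_t\ge L$. For $t<\tau$, (6) gives
$$\tfrac12+\nu A_t<\Phi_t<L .$$
Since $|v_t|_P^2\le\Phi_t$, it follows that $\nu A_\tau\le2L$. By (8), $N_{t\wedge\tau}$ converges to a variable $N_\tau$ with mean zero and $L^r$ norm at most $C_0$. Put $Y=\Phi_\tau$ if $\tau<\infty$, and $Y=\infty$ otherwise.

*Step 1: a large gain has fixed probability.* Let $\pi=\mathbb P(N_\tau>-1/2)$. By Hölder's inequality,
$$0=\mathbb EN_\tau\le-\tfrac12(1-\pi)+C_0\pi^{1-1/r}.$$
Hence $\pi\ge\pi_0$ for some $\pi_0=\pi_0(r,C_0)>0$, and therefore $\mathbb P(Y\ge L)\ge\pi_0$.

*Step 2: the loss is bounded independently of $L$.* For $t<\tau$ put
$$\Delta_t=\frac{N_{t+1}-N_t}{1+|N_t|},\qquad w_t=\min(1,\mathbb E_t\Delta_t^2).$$
The function $\psi(x)=|x|-\log(1+|x|)$ has $\psi''(x)=(1+|x|)^{-2}$. Taylor's formula gives
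$$\mathbb E_t\psi(N_{t+1})-\psi(N_t)\ge\tfrac18\,\mathbb E_t\min(1,\Delta_t^2)\ge c\,w_t .$$
The last step is the Paley–Zygmund inequality together with Lemma II.1(a), since $\Delta_t$ is a centered quadratic polynomial in $g(t)$. Summing over $t$ and using $\psi(x)\le|x|$ yields
$$\mathbb E\sum_{t<\tau}w_t\le CC_0. \tag{9}$$

Let $s\le1/4$ and $t<\tau$. Since $\mathbb E_t\Phi_{t+1}\ge1/2$, Lemma II.1(c) gives $\mathbb P_t(\Phi_{t+1}\le s)\le Cs^\kappa$. By (6), the same event forces
$$N_t-N_{t+1}\ge\tfrac34+N_t\ge\tfrac16(1+|N_t|).$$
Lemma II.1(a) therefore also bounds its conditional probability by $Cw_t^2$. Take the geometric mean of the two bounds, sum over $t$, and use (9). This gives
$$\mathbb P(Y\le s)\le CC_0\,s^{\kappa/2}. \tag{10}$$

*Step 3: restart.* By (10), there is $\theta>0$, independent of $L$, with $\mathbb E(Y^{-\theta}-1)^+\le\pi_0/4$. Choose $L$ so that $L^{-\theta}\le\pi_0/4$. Then
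$$\mathbb EY^{-\theta}\le L^{-\theta}+(1-\pi_0)+\pi_0/4\le1-\pi_0/2 .$$

Given the past at a finite $\tau$, the future is a copy of (4) with input $(\mathbb E_\tau v_{\tau+u})_{u\ge0}$. This input has energy $\Phi_\tau$, which is positive by (10). Rescale and repeat, to obtain stopping times $\tau_1,\tau_2,\dots$. With the convention $\Phi_{\tau_k}=\infty$ when $\tau_k=\infty$,
$$\mathbb E\,\Phi_{\tau_k}^{-\theta}\le(1-\pi_0/2)^k .$$
So almost surely, either all $\tau_k$ are finite and $\Phi_{\tau_k}\to\infty$, or some round never ends and $\Phi_t$ stays above half its value at the start of that round. In both cases (7) gives $A_\infty=\infty$. ∎

### B. Systems with Many Weak Couplings

Let $M^\eta$ be obtained from $M$ by setting to zero every coefficient $(M_t)_{ij}$ of modulus at most $\eta$.

**Theorem III.2.** Assume (A1) and (A2). Let $M$ be normalized, let $0<\delta<1$ and $\eta>0$, and suppose that
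$$\|M\|_\infty\le B,\qquad \mathbb L_{M^\eta}(P)\le(1-\delta)P .$$
There are $C,c>0$, depending only on $B$, $\delta$, $\chi$ and the law of $g$, such that (1) is a.s. exponentially unstable whenever
$$1+C\eta^c\le\rho\le1+\delta/2 .$$
In particular, $\rho_{as}\le1+C\eta^c$ once $C\eta^c\le\delta/2$.

For independent gains, the second hypothesis says that the deleted coefficients carry at least $\delta$ of the energy of each column.

*Proof.* Constants in this proof may depend on $B$ and $\delta$, but not on $L$. Split $T=T^0+T^1$, where $T^0$ corresponds to $M^\eta$.

*Step 1: the loop with $T^0$ is stable in a norm $[\cdot]_p$ with $p>2$.* On predictable arrays, $T^0D$ multiplies the mean $P$-energy by at most $\rho(1-\delta)\le1-\delta/2$. Hence
$$[(T^0D)^kf]_2\le\chi(1-\delta/2)^{k/2}[f]_2 .$$
The matrix $(T_{xy}^2)$ has column sums at most $2\chi$ and row sums at most $2B^2$, so it is bounded on $\ell^2$. Lemma II.1(b) then gives $[(T^0D)^kf]_4\le C^k[f]_4$. By the Riesz–Thorin theorem, there are $p\in(2,4]$ and $\vartheta<1$, depending only on the listed parameters, with
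$$[(T^0D)^kf]_p\le C\vartheta^k[f]_p\qquad(k\ge0). \tag{11}$$

*Step 2: the stopped response.* Take $\xi$ and $\tau$ as in Lemma III.1, and put $f=v1_{t<\tau}$. Then $\|f\|^2\le CL/\nu$ a.s. The numbers $h_x=\sum_y(T^1_{xy})^2f_y^2$ satisfy
$$\sup_xh_x\le C\eta^2L/\nu,\qquad\sum_xh_x\le CL/\nu .$$
By Lemma II.1(b),
$$[T^1Df]_p^2\le C\eta^{2-4/p}L/\nu .$$
Assume $\nu\ge L\eta^{2-4/p}$. Causality gives
$$f=1_{t<\tau}\sum_{k\ge0}(T^0D)^k(\xi+T^1Df),$$
so (11) yields $[f]_p\le C$.

*Step 3: the martingale.* Write
$$N_\tau=2\langle P\xi,TDf\rangle+\Lambda(f,f),$$
where $\Lambda$ is the symmetric bilinear map for which $\Lambda(f,f)$ is $N^P$ with zero input. The first term has second moment at most
$$C\sum_y\langle P\xi,m_y\rangle^2\,\mathbb Ef_y^2\le CB^2[f]_p^2 .$$
For simple predictable arrays $f,f'$,
$$\mathbb E|\Lambda(f,f')|\le C[f]_2[f']_2,\qquad\big(\mathbb E\Lambda(f,f')^2\big)^{1/2}\le C[f]_4[f']_4 .$$
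The first bound is Cauchy–Schwarz. The second follows by polarization from Lemma II.2, (5) and $\beta\le\chi B^2$. Bilinear interpolation [16, Thm. 4.4.1] and density now bound the $L^{p/2}$ norm of $\Lambda(f,f)$ by $C[f]_p^2$.

Thus (8) holds with $r=p/2$ and with $C_0$ independent of $L$. Take $L$ from Lemma III.1. The assumption made in Step 2 becomes $\rho\ge1+2L\eta^{2-4/p}$. ∎

### C. A Condition on the Variance Sequence

For $0\le\varepsilon\le1/2$, let $U_{xz}$ be the variance of $v_x$ in (1) at $\rho=1-\varepsilon$, when the input is one at site $z$ and zero elsewhere. It vanishes unless $x$ is later than $z$. Define
$$\Omega(\varepsilon)=\beta\,\omega^2,\qquad\omega^2=\sup_z\sum_xU_{xz}^2 .$$

**Theorem III.3.** Assume (A1) and (A2), and let $M$ be normalized. There is $c_*>0$, depending only on $\chi$ and the law of $g$, with the following property. If $\Omega(\varepsilon)\le c_*$, then (1) is a.s. unstable for $1+\varepsilon\le\rho\le2$, and exponentially so when $\rho>1$. Hence
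$$1\le\rho_{as}\le1+\varepsilon .$$
In particular, if $\Omega(0)\le c_*$, then for $\rho\le2$ the loop is a.s. stable if and only if it is MSS.

*Proof.* Take $\xi$ and $\tau$ as in Lemma III.1, put $f=v1_{t<\tau}$, and use the notation $\hat v,q,S$ of Section II-C. The aim is to bound $\|S\|_F$.

On sequences of matrices define
$$(\mathcal KV)_t=\sum_{u<t}M_{t-u}(\Gamma\circ V_u)M_{t-u}^T .$$
This is one trip around the covariance feedback system of [1]. It is monotone and strictly causal. Let $\mathcal K_T$ be the same map for $T$, and put $F_t=f_tf_t^T$. Let $h_x$ be the diagonal entries of $\mathcal K_TF$. Since $|f_x|\le|\hat v_x|$, Lemma II.1(b) gives
$$q_x\le C\xi_x^2+C(\mathbb Eh_x^2)^{1/2}. \tag{12}$$
Because $h_x\le\chi\sum_yT_{xy}^2f_y^2$ and $\tau$ is bounded, induction on time shows that $q$ is summable. In particular $\|S\|_F<\infty$. Combining (12) with (5),
$$\|S\|_F\le C+C\sqrt\beta\,\Big(\mathbb E\sum_xh_x^2\Big)^{1/2}. \tag{13}$$

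Next we compare $F$ with the covariance system at gain $s=1-\varepsilon$. Put
$$Z_t=\xi_t\xi_t^T+(\rho-s)(\mathcal KF)_t,\qquad R_t=\hat v_t\hat v_t^T-\xi_t\xi_t^T-(\mathcal K_TF)_t .$$
We have $F_t\le\hat v_t\hat v_t^T$ and $\mathcal K_TF\le\rho\,\mathcal KF$. Hence $F\le s\mathcal KF+Z+R$ along every sample path. Iteration gives
$$s\mathcal KF\le\mathcal U(Z+R),\qquad\mathcal U=\sum_{k\ge1}(s\mathcal K)^k, \tag{14}$$
where the sum is finite at each time.

The diagonal entry of $\mathcal UV$ at site $x$ can be written as $\sum_t\operatorname{tr}(Q^x_tV_t)$. Each $Q_t^x$ is the Hadamard product of $\Gamma$ with a positive semidefinite matrix. The block diagonal operator $Q^x$ formed from them has diagonal entries $U_{xz}$. So (2) gives $0\le Q^x\le\chi\operatorname{Diag}(U_{x\cdot})$. Also $\sum_t\operatorname{tr}(Q^x_tR_t)=N^{Q^x}$. Since $\rho/s\le4$, (14) implies
$$0\le h_x\le4\chi\sum_zU_{xz}Z_{zz}+4|N^{Q^x}|. \tag{15}$$

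We bound the two terms in $\ell^2$. The normalization gives $\sum_t\operatorname{tr}(P(\mathcal KF)_t)=A_\tau$. The hypothesis $\rho\ge1+\varepsilon$ gives $\rho-s\le4\nu$. Therefore
$$\sum_zZ_{zz}\le\chi(1+8L),$$
and the first term of (15) has $\ell^2$ norm at most $C\omega L$. For the second term, Lemma II.2 and Cauchy–Schwarz give
$$\sum_x\mathbb E(N^{Q^x})^2\le C\sum_{z,z'}S_{zz'}^2\sum_xU_{xz}U_{xz'}\le C\omega^2\|S\|_F^2 .$$
Substitution in (13) closes the estimate:
$$\|S\|_F\le C_1+C_1\sqrt{\Omega(\varepsilon)}\,\big(L+\|S\|_F\big),$$
where $C_1\ge1$ does not depend on $L$.

If $\Omega(\varepsilon)\le(2C_1L)^{-2}$, then $\|S\|_F\le2C_1+1$. Lemma II.2 with $Q=P\le\chi I$ then gives (8), with $r=2$ and with $C_0$ independent of $L$. Take $L$ from Lemma III.1, and put $c_*=(2C_1L)^{-2}$. ∎

## IV. Special Structures

In this section and the next, the gains are independent.

### A. Densely Coupled Networks

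Let $W$ be orthogonal with entries of modulus at most $\eta$. Fix $0<a<1$, and consider
$$v_{t+1}=(aW+\sigma D_t)v_t .$$
This corresponds to $M_t=\sqrt{1-a^2}\,(aW)^{t-1}$ and $\rho=\sigma^2/(1-a^2)$. The $H^\infty$ norm is bounded in terms of $a$. The coefficient $M_2$ carries the fraction $a^2(1-a^2)$ of each column's energy. Theorem III.2 shows that for small $\eta$, almost sure stability is first lost at
$$a^2+\sigma^2=1+O(\eta^c),$$
with constants depending only on $a$ and the gain law. This holds even though every gain feeds back strongly on its own channel.

Neither hypothesis of Theorem III.2 can be dropped. Take Gaussian gains and $M_t=0$ for $t>1$. The choices $M_1=I$ and $M_1=n^{-1/2}\mathbf 1\mathbf 1^T$ both reduce to the scalar loop. The first has no weak couplings, and the second has $\|M\|_\infty=\sqrt n$.

### B. Finite Impulse Responses

**Corollary IV.1.** Suppose there are $n$ gains, $M_t=0$ for $t>\ell$, $\|M\|_\infty\le B$, and $(M_t)_{ij}^2\le b/(n\ell)$ for all $t,i,j$. Then
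$$\rho_{as}\le1+\frac{Cb^2B^2}{n\ell},$$
provided the last term is at most $1/2$.

*Proof.* The squared coefficients are the transition probabilities of a walk on sites, and necessarily $b\ge1$. Each step advances time by more than $\ell/(2b)$ with probability at least $1/2$. The walk therefore makes on average at most $2(2b+1)\le6b$ visits to any window of $\ell$ consecutive times. Hence $U_{xz}\le6b^2/(n\ell)$. Since $\sum_xU_{xz}\le1/\varepsilon$, we get $\Omega(\varepsilon)\le6b^2B^2/(n\ell\varepsilon)$. Apply Theorem III.3. ∎

A normalized Hadamard matrix times a normalized Rudin–Shapiro polynomial is an example, with $b=1$ and $B=\sqrt2$.

### C. A Single Gain with Long Memory

**Corollary IV.2.** For every gain law satisfying (A1) and every $b\in(1/2,3/4)$, there is a normalized scalar system with $|M_t|\sim\text{const}\cdot t^{-b}$ and $\rho_{as}=1$.

*Proof.* Let $\alpha=2b-1<1/2$ and $0<\theta<1$. Put
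$$K_0(z)=1-(1-z)^\alpha,\qquad K(z)=\frac{\theta K_0(z)}{1-(1-\theta)K_0(z)}=\sum_{t\ge1}K_tz^t .$$
The $K_t$ are positive and sum to one. The function $K$ is analytic off $[1,\infty)$, and $1-K(z)\sim(1-z)^\alpha/\theta$ at $z=1$. Singularity analysis gives $K_t\sim\text{const}\cdot t^{-1-\alpha}$.

Take $M_t=\pm\sqrt{K_t}$. At $\rho=1$ the variance sequence has generating function
$$K/(1-K)=\theta\big((1-z)^{-\alpha}-1\big).$$
Its coefficients are $O(\theta t^{\alpha-1})$, so $\omega^2=C_\alpha\theta^2<\infty$. For independent fair signs, the mean of $\|M\|_{H^4}^4$ is at most $3$. Thus $\Omega(0)\le c_*$ outside a set of sign patterns of probability at most $3C_\alpha\theta^2/c_*$. Take $\theta$ small. ∎

### D. Spatially Invariant Systems

Index the gains by $\mathbb Z^k$, and let $S_1,\dots,S_k$ be the coordinate shifts. The orthogonal operator
$$W=\exp\Big(\tfrac12\sum_j(S_j-S_j^{-1})\Big)$$
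describes lossless dispersive transport.

**Corollary IV.3.** For each gain law satisfying (A1), $\rho_{as}=1$ in the following cases.

(a) $k\ge3$ and $M_t=\sqrt\mu\,(1-\mu)^{(t-1)/2}W^t$, for all sufficiently small damping $\mu>0$.

(b) $k$ is sufficiently large, $M_1=(2k)^{-1/2}\sum_j(S_j+S_j^{-1})$, and $M_t=0$ for $t>1$.

*Proof.* (a) Orthogonality gives $\beta\le\sum_{u\in\mathbb Z}(1-\mu)^{|u|}\le2/\mu$. The entries of $W^t$ are products of Bessel functions. By Neumann's addition formula, their squares have Fourier transform
$$\varphi_t(\theta)=\prod_jJ_0\big(2t\sin(\theta_j/2)\big),\qquad\theta\in[-\pi,\pi]^k .$$
Put $G(\theta)=\sum_{t\ge1}\mu(1-\mu)^{t-1}|\varphi_t(\theta)|$. The spatial transform of the variance sequence at $\rho=1$ satisfies
$$|\hat U_t(\theta)|\le\hat U_t(0)=\mu,\qquad\sum_t|\hat U_t(\theta)|\le\frac{G(\theta)}{1-G(\theta)} .$$
By Parseval's identity,
$$\Omega(0)\le\frac2{(2\pi)^k}\int\frac{G(\theta)}{1-G(\theta)}\,d\theta .$$
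For all $t\ge1$ we have $|\varphi_t(\theta)|\le1-c_k|\theta|^2$. The integrand is therefore dominated by $1/(c_k|\theta|^2)$, which is integrable for $k\ge3$. For $\theta\ne0$, $\varphi_t(\theta)\to0$ as $t\to\infty$, so $G(\theta)\to0$ as $\mu\to0$. Hence $\Omega(0)\to0$.

(b) Counting closed walks of length four gives $\beta\le3$. At $\varepsilon=0$, $\omega^2$ is the expected number of returns of simple random walk on $\mathbb Z^k$, which tends to zero as $k\to\infty$. ∎

## V. Lower Bounds on the Gap

The first bound matches Corollary IV.1. For Gaussian gains and fixed $b$ and $B$, the gap there has exact order $1/(n\ell)$ as $n\ell\to\infty$.

**Proposition V.1.** If there are $n$ Gaussian gains and $M_t=0$ for $t>\ell$, then $\rho_{as}\ge1+1/(10n\ell)$.

*Proof.* Put $\varepsilon=1/(10n\ell)$ and $s=1-\varepsilon$. Let $1\le\rho\le1+\varepsilon$, so that $u:=\rho/s-1\le3\varepsilon$. Absorb $\sqrt\rho$ into the gains, and let $\mathbb E^\rho$ and $\mathbb E^s$ refer to gain variances $\rho$ and $s$.

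Reaching time $t$ takes at least $t/\ell$ trips around the loop, so $\mathbb E^s|v_t|^2\le s^{t/\ell}/\varepsilon$. Under $\mathbb E^s$, the likelihood ratio of one gain sample has second moment $(1-u^2)^{-1/2}\le e^{u^2}$. Since $v_t$ depends on $nt$ samples, Cauchy–Schwarz gives
$$(\mathbb E^\rho|v_t|)^2\le\varepsilon^{-1}\exp\big(-\varepsilon t/\ell+9n\varepsilon^2t\big).$$
This decays exponentially in $t$. ∎

The next bound shows that the exponent $3/4$ in Corollary IV.2 cannot be improved, and that Corollary IV.3(b) fails in low dimension. It is a consequence of two published results. In both, the weights $w$ are i.i.d. with mean one and take two distinct positive values.

- *Pinning* [17], [18]. Let $K_t>0$ sum to one, with $K_t\sim\text{const}\cdot t^{-1-\alpha}$ and $\alpha\ge1/2$. Let $Z_0=1$ and $Z_t=\rho w_t\sum_{u<t}K_{t-u}Z_u$. Then there is $\rho_c>1$ such that $\sum_tZ_t<\infty$ a.s. for $\rho<\rho_c$.
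- *Directed polymers* [19]. For simple random walk on $\mathbb Z$ or $\mathbb Z^2$, the path average of the product of the first $t$ space-time weights decays exponentially a.s.

**Proposition V.2.** Let the gain law be symmetric. Then $\rho_{as}>1$ for every normalized scalar system with all $M_t\ne0$, $|M_t|\sim\text{const}\cdot t^{-b}$ and $b\ge3/4$. The same holds for the system of Corollary IV.3(b) with $k\le2$.

*Proof.* Let $\mathcal G$ be generated by the events $\{|\gamma_y|>1\}$. Given $\mathcal G$, the gains are independent with mean zero. Their conditional variances $w_y$ are weights of the kind above. Hence $V_x=\mathbb E[v_x^2\mid\mathcal G]$ solves
$$V_x=d_x^2+\rho\sum_yM_{xy}^2\,w_yV_y .$$
In the scalar case, $V_t=(w_0/w_t)Z_t$ with $K_t=M_t^2$. In the lattice case, the sum of $V_x$ at time $t$ is $\rho^t$ times the polymer path average. In both cases $\mathbb E[\|v\|^2\mid\mathcal G]<\infty$ a.s. for all $\rho$ up to some value above one. ∎

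## VI. Conclusions and Discussion

A mean-square instability is often attributed to events too rare to observe. For the systems covered by Theorems III.2 and III.3, that explanation can apply only in a narrow band above $\rho=1$. Just beyond the band, the instability occurs with probability one. For some distributed and long-memory systems there is no band at all, and the spectral radius of [1] gives the almost sure margin exactly.

Several restrictions remain. The constants are independent of dimension, but they have not been optimized and the proofs make them large. Instability is proved on an interval of values of $\rho$, which determines the margin but says nothing about very large gains. Assumption (A2) excludes repeated gains. Assumption (A1) excludes atoms, and it cannot simply be removed: if each of finitely many independent gains vanishes with positive probability, every finite impulse response loop dies out.

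Finally, fractional integrators with $M_t\sim t^{-b}$ and $1/2<b<3/4$ have infinite $H^4$ norm. Neither Theorem III.3 nor Proposition V.2 applies to them, and we do not know whether their two margins agree.

## References

[1] B. Bamieh and M. Filo, "An input-output approach to structured stochastic uncertainty," arXiv:1806.07473, 2018.

[2] J. C. Willems and G. L. Blankenship, "Frequency domain stability criteria for stochastic systems," *IEEE Trans. Automat. Control*, vol. 16, 1971.

[3] J. Lu and R. E. Skelton, "Mean-square small gain theorem for stochastic control: discrete-time case," *IEEE Trans. Automat. Control*, vol. 47, 2002.

[4] F. Kozin, "A survey of stability of stochastic systems," *Automatica*, vol. 5, 1969.

[5] R. S. Smith and B. Bamieh, "Stochasticity in feedback loops: great expectations and guaranteed ruin," arXiv:1912.08267, 2019.

[6] J. N. Tsitsiklis and V. D. Blondel, "The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate," *Math. Control Signals Systems*, vol. 10, 1997.

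[7] J. E. Cohen and C. M. Newman, "The stability of large random matrices and their products," *Ann. Probab.*, vol. 12, 1984.

[8] B. Hanin and M. Nica, "Products of many large random matrices and gradients in deep neural networks," *Comm. Math. Phys.*, vol. 376, 2020.

[9] E. Bolthausen, "A note on the diffusion of directed polymers in a random environment," *Comm. Math. Phys.*, vol. 123, 1989.

[10] K. S. Alexander, "The effect of disorder on polymer depinning transitions," *Comm. Math. Phys.*, vol. 279, 2008.

[11] F. L. Toninelli, "A replica-coupling approach to disordered pinning models," *Comm. Math. Phys.*, vol. 280, 2008.

[12] H. Lacoin, "The martingale approach to disorder irrelevance for pinning models," *Electron. Commun. Probab.*, vol. 15, 2010.

[13] K. S. Alexander and N. Zygouras, "Equality of critical points for polymer depinning transitions with loop exponent one," *Ann. Appl. Probab.*, vol. 20, 2010.

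[14] B. Derrida, M. R. Evans and E. R. Speer, "Mean field theory of directed polymers with random complex weights," *Comm. Math. Phys.*, vol. 156, 1993.

[15] J.-P. Kahane and J. Peyrière, "Sur certaines martingales de Benoit Mandelbrot," *Adv. Math.*, vol. 22, 1976.

[16] J. Bergh and J. Löfström, *Interpolation Spaces*. Springer, 1976.

[17] Q. Berger and H. Lacoin, "Pinning on a defect line: characterization of marginal disorder relevance and sharp asymptotics for the critical point shift," *J. Inst. Math. Jussieu*, vol. 17, 2018.

[18] J.-C. Mourrat, "On the delocalized phase of the random pinning model," *Séminaire de Probabilités XLIV*, Springer, 2012.

[19] H. Lacoin, "New bounds for the free energy of directed polymers in dimension 1+1 and 1+2," *Comm. Math. Phys.*, vol. 294, 2010.

[20] P. Whittle, "Bounds for the moments of linear and quadratic forms in independent variables," *Theory Probab. Appl.*, vol. 5, 1960.

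[21] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.*, vol. 1, 1973.

## Appendix: Proof of Lemma II.1

It suffices to treat finitely many variables. The constants do not depend on their number, so the general case follows by approximation.

(a) The upper bound is Whittle's inequality for linear and quadratic forms [20], which uses the eighth moment. For the lower bound, the products $g_ig_j$ with $i<j$ are orthogonal to each other and to all functions of a single variable. Moreover, $g_i$ and $g_i^2-1$ are linearly independent in $L^2$, because $g_i$ has a density.

(b) The bound on $h$ follows from $\|\Gamma\|\le\chi$. Let $X_t$ be the increment at time $t$. The Burkholder–Rosenthal inequality [21] states that
$$\mathbb E|X|^p\le C\Big(\mathbb Eh^{p/2}+\sum_t\mathbb E|X_t|^p\Big).$$
By (a), $\mathbb E_t|X_t|^p\le C(\mathbb E_tX_t^2)^{p/2}$. The sum of these terms is at most $Ch^{p/2}$.

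(c) Let $\phi$ be the characteristic function of $g_i$. Unit variance gives $|\phi(u)|\le1-cu^2$ near zero. The density gives $|\phi(u)|<1$ for $u\ne0$, and bounded variation gives $|\phi(u)|\le C/|u|$. Hence, for some $\kappa_0\in(0,1/4]$,
$$|\phi(u)|\le(1+u^2)^{-\kappa_0}\qquad\text{for all }u .$$

Normalize so that $\mathbb EX=\|b\|^2+\|H\|_F^2=1$. We may assume $s\le1/16$.

If $\|H\|_F^2\le\sqrt s$, then $X\le s$ forces $\|Hg\|\ge1/2$. This has probability at most $4\sqrt s$.

Otherwise, let $G$ be an independent standard Gaussian vector. Then
$$e^{-1/2}\,\mathbb P(X\le s)\le\mathbb Ee^{-X/(2s)}=\mathbb Ee^{i\langle G,\,b+Hg\rangle/\sqrt s}\le\mathbb E\big(1+|H^TG|^2/s\big)^{-\kappa_0}.$$
The variable $|H^TG|^2/\|H\|_F^2$ is a convex combination of squared standard Gaussians. By convexity, the last expectation is at most
$$\big(s/\|H\|_F^2\big)^{\kappa_0}\,\mathbb E|G_1|^{-2\kappa_0}\le Cs^{\kappa_0/2}.$$
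Take $\kappa=\kappa_0/2$. ∎
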